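# Coupled-Shapley: Near-Optimal Valuation of Data Fragments of Any Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragmented data valuation divides the performance of a model among owners who each hold part of an $n\times m$ data matrix. 2D-Shapley does this when the parts form a grid, and irregular parts were left as an open problem. We construct Coupled-Shapley, a valuation for arbitrary shapes that satisfies linearity, dummy, symmetry and efficiency and equals 2D-Shapley on grids. We also determine what such a valuation has to cost. With a bounded number of owners, the payment for a fragment $E$ can be estimated to accuracy $\varepsilon$ from $O(\gamma_2(E)^2\varepsilon^{-2}\log n\log m)$ noisy retrainings, where $\gamma_2$ is the factorization norm. Conversely, for every $E$, every valuation obeying the dummy axiom needs $\Omega(\gamma_2(E)^2\varepsilon^{-2})$. For an $n\times n$ staircase at fixed accuracy our cost is $O(\log^4 n)$, while the sum of the cells' 2D-Shapley values needs $\Omega(n^2)$. For $k$ rectangles in arbitrary position, the worst-case cost of paying everyone is $\tilde\Theta(k/\varepsilon^2)$.

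## 1 Introduction

Data valuation measures what each source contributes to a trained model by retraining on parts of the data. The sources are usually samples (Ghorbani & Zou, 2019; Jia et al., 2019) or features (Covert et al., 2020). Liu et al. (2023) treated sources that hold only some features of some samples. Their value, 2D-Shapley, is characterized by four axioms and trains only on complete submatrices. It requires the sources to be the blocks of a grid, and they ask for an extension to irregular shapes. Such shapes arise readily.

**Example 1.** Rows are patients and columns are monthly measurements. Each patient moves from one provider to another at some date. After sorting by that date, each provider owns a staircase. *How should the two be paid?*

**Example 2.** A contractor supplies a few missing entries in every record of a table. *Does pricing this work become more expensive as the table grows?*

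**Example 3.** Each of $k$ companies supplies some features for some customers. Their rectangles tile the table but do not line up, so the coarsest common grid can be exponentially large in $k$. *How many retrainings does it take to pay them all?*

**Technical Challenges.** Removing an irregular fragment leaves an incomplete matrix, on which the utility is undefined. So there is no given game among the owners to which the Shapley value could be applied. A payment must instead be assembled from utilities of rectangles by inclusion and exclusion, which can amplify training noise enormously. The task is to keep this amplification small while the payments add up to the total utility and useless fragments receive exactly zero.

**Contributions.**

- We define a valuation for all ownership patterns that satisfies the four axioms and extends 2D-Shapley. It correlates the random order of the rows with that of the columns.
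- We prove a representation under which one retraining gives an unbiased estimate of every payment, with variance controlled by the $\gamma_2$ norm of the fragment (Theorem 3.4).
- We prove a lower bound for every fragment and every valuation obeying the dummy axiom. For a bounded number of owners it matches our algorithm up to logarithms (Theorem 4.1).
- We show that the remaining overhead comes from the efficiency axiom. Without it, the lower bound is attained up to a constant. With it, both a logarithmic factor and a power of the number of owners can be unavoidable (Theorem 4.2).

## 2 Background and Related Work

Let $N$ index $n$ rows and $M$ index $m$ columns. An index may stand for a group of samples or features. A *utility* assigns to $S\subseteq N$ and $F\subseteq M$ the performance $h(S,F)$ of a model trained on the rectangle $S\times F$. It vanishes if $S$ or $F$ is empty. Let $G$ be the space of utilities, with norm $\|h\|=\max|h(S,F)|$. For $i\notin S$ and $j\notin F$, the counterfactual of Liu et al. is
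$$M_h^{ij}(S,F)=h(S\cup i,F\cup j)-h(S\cup i,F)-h(S,F\cup j)+h(S,F).$$
Given orders $\sigma$ of $N$ and $\tau$ of $M$, write $M_h^{ij}[\sigma,\tau]$ for its value when $S$ and $F$ are the predecessors of $i$ and $j$. Then 2D-Shapley is
$$\psi^{2d}_{ij}(h)=\mathbb E\,M_h^{ij}[\sigma,\tau],\qquad \sigma,\tau\text{ independent and uniform}.\tag{1}$$

For nonempty $A,B$, let $h_{A,B}(S,F)=\mathbf 1\{A\subseteq S,\ B\subseteq F\}$. These functions form a basis of $G$. The coefficients of $h$ in this basis are its Harsanyi *dividends*
$$d(A,B)=\sum_{S\subseteq A,\,F\subseteq B}(-1)^{|A\setminus S|+|B\setminus F|}h(S,F).$$

We identify a set of cells with its 0/1 matrix. The *factorization norm* $\gamma_2(E)$ is the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over all representations $E_{ij}=\langle u_i,v_j\rangle$. A nonzero 0/1 matrix has $1\le\gamma_2(E)\le\sqrt{\min(n,m)}$. We use the dual formula (Lee, Shraibman & Špalek, 2008)
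$$\gamma_2(E)=\max\{\|D_1ED_2\|_{\rm tr}:\ D_1,D_2\text{ diagonal},\ \|D_1\|_F=\|D_2\|_F=1\},\tag{2}$$
where $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ are the trace and Frobenius norms.

Among later valuation methods, 2D-OOB (Sun et al., 2024) scores cells quickly by bagging, without imposing the Shapley axioms. Lee et al. (2025) value a group of samples by the sum of its members' Shapley values. The two-dimensional version of that rule is our first baseline. Wang & Jia (2023) compare values by their robustness to training noise, and reuse each retraining for all players. Non-uniform random orders go back to Weber (1988). Recent work uses them to express priorities among sources (Zheng et al., 2025; Lee et al., 2026), whereas we use them to create cancellation.

Our tools are classical: the extension of Lovász (1983), the Gaussian differentiation identity of Plackett (1954) and Price (1958), and Gaussian sign rounding (Goemans & Williamson, 1995). The $\gamma_2$ norm and its variants play a comparable role in the sample complexity of private linear queries (Edmonds et al., 2020). Our utilities are not linear in the cells, and the main step is to reach the $\gamma_2$ rate in the presence of arbitrary interactions.

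## 3 How to Value a Fragment of Any Shape?

### 3.1 Problem Formulation

A *layout* is a partition of $N\times M$ into nonempty fragments $E_1,\dots,E_k$, one per owner. Put $\gamma_a=\gamma_2(E_a)$. A *valuation* assigns to each layout a map $\phi:G\to\mathbb R^k$.

**Axiom 1 (Linearity).** The map $\phi$ is linear.

**Axiom 2 (Dummy).** If $M_h^{ij}$ is a constant $c_{ij}$ for every $(i,j)\in E_a$, then $\phi_a(h)=\sum_{(i,j)\in E_a}c_{ij}$.

**Axiom 3 (Symmetry).** Renaming rows, columns and owners, in the layout and the utility together, changes no owner's payment.

**Axiom 4 (Efficiency).** $\sum_a\phi_a(h)=h(N,M)$.

In the *grid layout* each owner holds one position $(i,j)$. There these are the axioms of Liu et al., and they force (1). Any grid of blocks takes this form once rows, and columns, with identical ownership are grouped.

We measure a valuation in two ways. Its *sensitivity* $\|\phi_a\|$ is the Lipschitz constant of $\phi_a$ on $G$, the factor by which errors in the utility can be amplified.

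Its *cost* counts retrainings. A retraining at $(S,F)$ returns a fresh random number in $[-1,1]$ with mean $h(S,F)$. An estimator knows the layout and may be adaptive and randomized. For every $\|h\|\le1$ and every such noise, it must return $\phi_a(h)\pm\varepsilon$ with probability at least $1-\delta$. The cost of $\phi_a$ is the least worst-case number of retrainings of such an estimator. Throughout, $0<\varepsilon\le1/12$ and $0<\delta\le1/8$.

### 3.2 Two Naive Baselines

The *cell sum* pays $\phi_a^{\rm sum}=\sum_{(i,j)\in E_a}\psi^{2d}_{ij}$. The *equal split* $\phi^{\rm eq}$ imitates Shapley's construction: it divides each dividend $d(A,B)$ equally among the owners that meet $A\times B$. Both satisfy the axioms, and both are unstable on simple layouts.

**Proposition 3.1.**

*(a) Let $\tilde E_a$ be $E_a$ with its rows and columns centered to have mean zero. Then $\|\phi^{\rm sum}_a\|\ge\|\tilde E_a\|_F/3$.*

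*(b) Let $n=m\ge2$, let $E_1$ be the diagonal and let $E_2$ be its complement. Then $\|\phi^{\rm eq}_1\|\ge(3^n-2^{n+1})/2$.*

Any improvement must use the whole layout. To see this, follow Lee et al. (2025) and suppose that a payment does not depend on how the other cells are divided. Give each cell outside $E_a$ its own owner. These owners receive their grid values (1), and efficiency leaves the cell sum for $a$.

### 3.3 Our Approach: Coupled-Shapley

#### 3.3.1 Coupled Counterfactual Analysis

We keep the counterfactual in (1) and change the joint law of the two orders. Consider tuples of positive semidefinite matrices of the form
$$Z_a=\begin{pmatrix}P_a&E_a/\gamma_a\\E_a^\top/\gamma_a&Q_a\end{pmatrix},\qquad a=1,\dots,k.\tag{3}$$
The *congestion* $\Lambda$ of the layout is the minimum, over such tuples, of the largest diagonal entry of $\sum_aZ_a$.

**Lemma 3.2.** *If every row meets at most $k_r$ fragments and every column at most $k_c$, then $1\le\Lambda\le\sqrt{k_rk_c}$. In particular $\Lambda\le k$. If all fragments are rectangles, then $\gamma_a=1$ and $\Lambda\le\sqrt k$.*

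The optimal tuples form a compact convex set. Fix the unique one that minimizes $\sum_a\|Z_a\|_F^2$. For $\theta\in[-1,1]^k$, let
$$K(\theta)=I+\sum_a\begin{pmatrix}P_a&\theta_aE_a/\gamma_a\\\theta_aE_a^\top/\gamma_a&Q_a\end{pmatrix}.$$
Each summand is a convex combination of $Z_a$ and its conjugate by $\operatorname{diag}(I,-I)$. Hence $K(\theta)\succeq I$, and its diagonal entries are at most $2\Lambda$.

**Definition 3.3 (Coupled-Shapley).** Draw $\theta_1,\dots,\theta_k$ independently with density $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Draw $(X,Y)\in\mathbb R^N\times\mathbb R^M$ from $\mathcal N(0,K(\theta))$. Let $\sigma$ and $\tau$ list rows and columns by decreasing $X_i$ and $Y_j$. Set
$$\psi^c_a(h)=\mathbb E\sum_{(i,j)\in E_a}M_h^{ij}[\sigma,\tau].\tag{4}$$

Each owner is thus paid an average of the counterfactuals of its own cells, and the same orders serve all owners.

#### 3.3.2 Representation Theory

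The sum in (4) contains $4|E_a|$ utilities. We show that it collapses in expectation.

For $x\in\mathbb R^N$, sort the coordinates as $x_{(1)}\ge\dots\ge x_{(n)}$ and put $x_{(n+1)}=0$. Let $S_s$ be the first $s$ rows in this order, and let $\alpha_s=x_{(s)}-x_{(s+1)}$. Define $F_f$ and $\beta_f$ from $y\in\mathbb R^M$ in the same way. The Lovász extension of $h$ in both arguments is
$$\hat h(x,y)=\sum_{s=1}^n\sum_{f=1}^m\alpha_s\beta_f\,h(S_s,F_f).$$
Write $L=\sqrt{\log(9n)\log(9m)}$.

**Theorem 3.4 (Representation of Coupled-Shapley).** *The valuation $\psi^c$ satisfies Axioms 1–4 and equals 2D-Shapley on the grid layout. For every layout, owner and utility,*
$$\psi^c_a(h)=\gamma_a\,\mathbb E\Big[\pi\tan\Big(\frac{\pi\theta_a}2\Big)\,\hat h(X,Y)\Big].\tag{5}$$
*Moreover, $\|\psi_a^c\|\le72\,\Lambda L\,\gamma_a$.*

The idea is that $M_h^{ij}[\sigma,\tau]$ is the mixed derivative $\partial_{x_i}\partial_{y_j}\hat h$. Under a Gaussian law, the expected sum of these derivatives over $E_a$ is a single derivative with respect to the covariance, in the direction $E_a$. The $\gamma_2$ norm measures how far a covariance matrix with bounded diagonal can move in that direction.

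#### 3.3.3 Efficient Algorithm

Formula (5) gives an estimator that uses one retraining per round.

1. Draw $(\theta,X,Y)$ and compute $\alpha$ and $\beta$ by sorting.
2. Draw $s$ and $f$ independently, with probabilities proportional to $|\alpha_s|$ and $|\beta_f|$.
3. Retrain on $S_s\times F_f$ and call the result $R$.
4. For each owner $a$, record $\gamma_a\pi\tan(\pi\theta_a/2)\,\|\alpha\|_1\|\beta\|_1\operatorname{sign}(\alpha_s\beta_f)\,R$.

Each owner's records are combined by the median of means.

**Corollary 3.5.** *The cost of $\psi_a^c$ is $O(\Lambda^2L^2\gamma_a^2\,\varepsilon^{-2}\log(1/\delta))$. All payments can be estimated simultaneously with $O(\Lambda^2L^2\max_a\gamma_a^2\,\varepsilon^{-2}\log(k/\delta))$ retrainings.*

The preprocessing consists of convex programs with polynomial-size semidefinite constraints, and involves no training. Any feasible tuple (3) may replace the canonical one. Its objective value then replaces $\Lambda$, and only symmetry and the agreement on grids can be affected.

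## 4 Optimality

### 4.1 Lower Bounds

Off the grid, the axioms admit many valuations. The next theorem applies to all of them.

**Theorem 4.1.** *Let $\phi$ satisfy Axiom 2.*

*(a) For every layout and owner, $\|\phi_a\|\ge\gamma_a$, and the cost of $\phi_a$ is at least $\frac{\gamma_a^2}{9\varepsilon^2}\log\frac1{4\delta}$. If $\phi$ is linear, this cost bound holds with $\|\phi_a\|$ in place of $\gamma_a$.*

*(b) If $\phi$ is linear, at least $\gamma_a^2/100$ retrainings are needed even when they are noiseless.*

*(c) For infinitely many $k$, there is a layout of $k$ rectangles with $n,m\le k$ on which estimating all payments simultaneously needs at least $\frac{k}{72\varepsilon^2}\log\frac1{4\delta}$ retrainings.*

Suppose that each row and column meets a bounded number of owners. Then Coupled-Shapley has optimal sensitivity up to $O(L)$ and optimal cost up to $O(L^2)$, for every owner and every shape.

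### 4.2 The Price of Efficiency

**Theorem 4.2.**

*(a) There is a valuation satisfying Axioms 1–3 that, on every layout, has sensitivity at most $2\pi\gamma_a$ and cost $O(\gamma_a^2\varepsilon^{-2}\log(1/\delta))$.*

*(b) For arbitrarily large $m$, there is a two-owner layout on which Axioms 1, 2 and 4 force $\|\phi_1\|\ge\gamma_1\sqrt{\log_2m}$.*

*(c) For every $k=4^d$ with $d\ge1$, there is a layout of $k$ rectangles with $n=m=k/2$ on which Axioms 1, 2 and 4 force $\frac1k\sum_a\|\phi_a\|\ge k^{1/4}/14$.*

Part (a) matches Theorem 4.1(a) up to absolute constants, for any number of owners. Parts (b) and (c) show that neither $L$ nor $\Lambda$ can be deleted from Theorem 3.4, whichever valuation satisfying the axioms is chosen.

### 4.3 The Examples Revisited

Take an $n\times n$ matrix with two owners, and fix $\varepsilon$ and $\delta$. The table gives the cost of the first owner's payment.

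| Fragment $E_1$ | $\gamma_1$ | Any valuation with Axiom 2 | Coupled-Shapley | Cell sum |
|---|---|---|---|---|
| Staircase $\{j\le i\}$ (Example 1) | $\Theta(\log n)$ | $\Omega(\log^2n)$ | $O(\log^4n)$ | $\Omega(n^2)$ |
| $d\le n/2$ cells in each row and column (Example 2) | $\le\sqrt d$ | $\Omega(\gamma_1^2)$ | $O(d\log^2n)$ | $\Omega(dn)$ |
| Positive entries of a Hadamard matrix | $\Theta(\sqrt n)$ | $\Omega(n)$ | $O(n\log^2n)$ | $\Omega(n^2)$ |

The norm of the staircase is that of triangular truncation (Kwapień & Pełczyński, 1970). The other two follow from the factorization $E_1=E_1I$ and from (2). For the last column, $\|\tilde E_1\|_F^2$ equals $(n^2-1)/12$, $d(n-d)$ and $\Theta(n^2)$ respectively. By Proposition 3.1 and Theorem 4.1(a), these bounds hold for every estimator of the cell sum.

In Example 3, Lemma 3.2 and Corollary 3.5 pay all companies with $O(kL^2\varepsilon^{-2}\log(k/\delta))$ retrainings. By Theorem 4.1(c), this is optimal in the worst case up to logarithms.

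## 5 Conclusion

Fragments of any shape can be valued under the 2D-Shapley axioms by training only on complete submatrices. With a bounded number of owners, the cost of doing so is the squared factorization norm of the fragment, up to logarithms. Our guarantees are worst-case over bounded utilities, and we have neither optimized the constants nor run experiments. The best powers of $L$ and $\Lambda$ remain open. For example, the optimal worst-case sensitivity for $k$ rectangles lies between $\Omega(k^{1/4})$ and $O(L\sqrt k)$.

# Supplementary Materials

## A Proof of Proposition 3.1

**(a)** Write $\tilde E=\tilde E_a$, and let $x,y$ be the indicator vectors of $S,F$. Take $h(S,F)=\operatorname{sign}(x^\top\tilde Ey)$, with $\operatorname{sign}0=0$.

This utility also vanishes when $S=N$ or $F=M$. By telescoping in (1), all row and column sums of the matrix $\psi^{2d}(h)$ are zero. The entries of $E_a-\tilde E$ have the form $r_i+c_j$, so $\phi_a^{\rm sum}(h)=\langle\tilde E,\psi^{2d}(h)\rangle$.

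Let $\mathbb E_{p,q}$ include each row with probability $p$ and each column with probability $q$, independently. Generating the orders in (1) by uniform arrival times gives
$$\psi^{2d}_{ij}(h)=\int_0^1\!\!\int_0^1\mathbb E_{p,q}M_h^{ij}(S\setminus i,F\setminus j)\,dp\,dq=\int_0^1\!\!\int_0^1\frac{\mathbb E_{p,q}[h(S,F)(x_i-p)(y_j-q)]}{p(1-p)q(1-q)}\,dp\,dq.$$
Since $\tilde E$ is centered,
$$\phi_a^{\rm sum}(h)=\int_0^1\!\!\int_0^1\frac{\mathbb E_{p,q}|x^\top\tilde Ey|}{p(1-p)q(1-q)}\,dp\,dq.$$

Generate $x_i$ by drawing a uniform sign $\zeta_i$ and then a Bernoulli variable of mean $p+p(1-p)\zeta_i$. Generate $y_j$ likewise from a sign $\zeta_j'$. By Jensen's inequality, the integrand is at least $\mathbb E|U|$, where $U=\zeta^\top\tilde E\zeta'$.

We have $\mathbb EU^2=\|\tilde E\|_F^2$. Applying the fourth-moment bound for sums of signs twice gives $\mathbb EU^4\le9\|\tilde E\|_F^4$. By Hölder's inequality,
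$$\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\ge\|\tilde E\|_F/3.$$

**(b)** The rectangles inside $E_1$ are the diagonal cells. Those inside $E_2$ are the $A\times B$ with $A\cap B=\emptyset$. Hence
$$2\phi_1^{\rm eq}(h)=h(N,M)+\sum_ih(\{i\},\{i\})-\sum_{A\cap B=\emptyset}d(A,B).$$
Fix disjoint nonempty $S,F$. Each remaining index can be placed in $A$, in $B$ or in neither. So $h(S,F)$ has coefficient $(-1-1+1)^{n-|S|-|F|}=\pm1$ in the last sum, and it does not occur in the other terms. There are $3^n-2^{n+1}+1$ such pairs. The sensitivity of a linear functional is the sum of its absolute coefficients, which gives the bound. ∎

## B Proof of Lemma 3.2

A matrix $Z_a$ in (3) is a Gram matrix, and so gives a factorization of $E_a/\gamma_a$. That matrix has $\gamma_2$ norm one. Hence some diagonal entry of $Z_a$ is at least one, and $\Lambda\ge1$.

For the upper bound, factor $E_a/\gamma_a$ with vectors of length at most one. Replace by zero the vectors of rows and columns that miss $E_a$. Multiply the row vectors by $(k_c/k_r)^{1/4}$, divide the column vectors by the same number, and let $Z_a$ be their Gram matrix. Every diagonal entry of $\sum_aZ_a$ is then at most $\sqrt{k_rk_c}$.

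Now let $E_a=A_a\times B_a$ for all $a$, so that $\gamma_a=1$. We choose weights as in entropy splitting (Csiszár et al., 1990). Let $p$ maximize $\sum_a\log p(A_a)$ over probability distributions on $N$. All $p(A_a)$ are positive. The derivative toward the point mass at $i$ is nonpositive, which says
$$\sum_{a:\,i\in A_a}\frac1{p(A_a)}\le k.$$
For each column $j$, the sets $A_a$ with $j\in B_a$ partition $N$. Therefore $\sum_{a:\,j\in B_a}p(A_a)=1$.

Put $w_a=\sqrt k\,p(A_a)$ and $Z_a=z_az_a^\top$, where $z_a=(w_a^{-1/2}\mathbf 1_{A_a},\,w_a^{1/2}\mathbf 1_{B_a})$. This tuple has the form (3), and every diagonal entry of its sum is at most $\sqrt k$. ∎

## C Proof of Theorem 3.4 and Corollary 3.5

We first prove two lemmas. Write $\mathbb E_\theta$ for expectation given $\theta$, and let $V(\theta)=\mathbb E_\theta\hat h(X,Y)$.

**Lemma C.1.** *The function $V$ is smooth on $[-1,1]^k$, and*
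$$\gamma_a\frac{\partial V}{\partial\theta_a}=\mathbb E_\theta\sum_{(i,j)\in E_a}M_h^{ij}[\sigma,\tau].$$

*Proof.* Both sides are linear in $h$, so take $h=h_{A,B}$. The sum of $\alpha_s$ over those $s$ with $S_s\supseteq A$ telescopes to $\min_{i\in A}x_i$. Thus
$$\hat h(x,y)=\min_{i\in A}x_i\cdot\min_{j\in B}y_j.$$
The counterfactual $M_h^{ij}[\sigma,\tau]$ is one if $i$ is the last element of $A$ and $j$ is the last element of $B$, and is zero otherwise. The orders are decreasing, so away from ties
$$M_h^{ij}[\sigma,\tau]=\Big(\partial_{x_i}\min_Ax\Big)\Big(\partial_{y_j}\min_By\Big).\tag{6}$$

Since $K(\theta)\succeq I$, ties have probability zero and $(X,Y)$ has a smooth density $p_\theta$. The density and its derivatives have Gaussian decay, uniformly in $\theta$, so we may differentiate $V$ under the integral. Differentiating the Fourier transform $\exp(-\omega^\top K(\theta)\omega/2)$ gives the Plackett–Price identity
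$$\gamma_a\,\partial_{\theta_a}p_\theta=\sum_{(i,j)\in E_a}\partial_{x_i}\partial_{y_j}p_\theta.$$
Multiply by $\hat h$ and integrate. In each term, integrate by parts once in $x_i$ and once in $y_j$. This is valid because $\hat h$ is a Lipschitz function of $x$ times a Lipschitz function of $y$. Equation (6) gives the claim. ∎

**Lemma C.2.** *For every $\theta$, $\ \mathbb E_\theta(\|\alpha\|_1\|\beta\|_1)^2\le(36\Lambda L)^2$.*

*Proof.* We have $\|\alpha\|_1=X_{(1)}-X_{(n)}+|X_{(n)}|\le3\|X\|_\infty$. Each $X_i$ has variance at most $2\Lambda$. A union bound gives, for $t\ge0$,
$$\Pr\nolimits_\theta\big[\|X\|_\infty^2>4\Lambda(\log(2n)+t)\big]\le e^{-t}.$$
A standard exponential variable has second moment two. Hence
$$(\mathbb E_\theta\|X\|_\infty^4)^{1/2}\le4\Lambda(\log(2n)+\sqrt2)\le4\Lambda\log(9n).$$
The same holds for $Y$ with $m$ in place of $n$. Cauchy–Schwarz bounds the required moment by $81\cdot16\,\Lambda^2L^2$. ∎

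*Proof of Theorem 3.4.*

**Step 1: the axioms.** For any fixed pair of orders, the sum in (4) is linear and satisfies Axiom 2. Summed over all owners, it telescopes in both indices to $h(N,M)$. Taking expectations gives Axioms 1, 2 and 4.

The tuple $(Z_a)$ is the unique solution of a problem that does not depend on names, and the $\theta_a$ are independent and identically distributed. This gives Axiom 3.

**Step 2: the grid.** Any row permutation combined with any column permutation preserves the grid layout up to renaming owners. The law of $(\sigma,\tau)$ is therefore invariant under all such pairs of permutations. These act transitively on pairs of orders, so the law is uniform and (4) becomes (1).

**Step 3: the representation.** By Lemma C.1, $\psi_a^c(h)=\gamma_a\mathbb E[\partial V/\partial\theta_a]$. Integrate by parts in $\theta_a$. The boundary terms vanish because $\rho(\pm1)=0$, and $-\rho'(t)/\rho(t)=\pi\tan(\pi t/2)$. This proves (5).

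**Step 4: the sensitivity.** We have $|\hat h|\le\|h\|\,\|\alpha\|_1\|\beta\|_1$. Lemma C.2 then gives $|V(\theta)|\le36\Lambda L\|h\|$ for every $\theta$. Also $\mathbb E|\pi\tan(\pi\theta_a/2)|=\int|\rho'|=2$. Thus $\|\psi_a^c\|\le72\Lambda L\gamma_a$. ∎

*Proof of Corollary 3.5.* By (5), each record is unbiased. We have
$$\mathbb E\big(\pi\tan(\pi\theta_a/2)\big)^2=\pi^2\int_{-1}^1\sin^2(\pi t/2)\,dt=\pi^2.$$
Conditioning on $\theta$ and using Lemma C.2, a record has second moment at most $v=(36\pi\Lambda L\gamma_a)^2$. By Chebyshev's inequality, the mean of $\lceil4v/\varepsilon^2\rceil$ records is within $\varepsilon$ with probability at least $3/4$. The median of $O(\log(1/\delta))$ such means fails with probability at most $\delta$. All owners share the same retrainings, so a union bound gives the second claim. ∎

## D Proof of Theorem 4.1

**Lemma D.1.** *Let $g_1,\dots,g_r\in G$ satisfy $\sum_tg_t(S,F)^2\le1$ for all $S,F$, and let $0<\lambda\le1/2$. Suppose that retrainings return values in $\{-1,1\}$ and that an algorithm uses at most $T$ of them. Suppose that for each $t$, some event about its output has probability at least $1-\delta$ under the utility $0$ and at most $\delta$ under $\lambda g_t$. Then $T\ge r\lambda^{-2}\log\frac1{4\delta}$.*

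*Proof.* Let $\mathbb P_0$ and $\mathbb P_t$ be the laws of the transcript under $0$ and $\lambda g_t$. For $|z|\le1/2$, the divergence of a sign with mean $0$ from a sign with mean $z$ is $-\frac12\log(1-z^2)\le z^2$. By the chain rule, $\sum_t\mathrm{KL}(\mathbb P_0\|\mathbb P_t)\le T\lambda^2$.

The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So each of the $r$ divergences is at least $\log\frac1{4\delta}$. ∎

For a real matrix $W$, let $h_W(S,F)=\mathbf 1_S^\top W\mathbf 1_F$. Its counterfactuals are the constants $W_{ij}$, so Axiom 2 forces
$$\phi_a(h_W)=\langle E_a,W\rangle.\tag{7}$$
Let $D_1,D_2$ attain (2) for $E_a$, and put $C=D_1E_aD_2$.

**(a)** Choose a matrix $O$ of operator norm one with $\langle C,O\rangle=\|C\|_{\rm tr}=\gamma_a$, and let $W=D_1OD_2$. Then
$$|h_W(S,F)|\le\|D_1\mathbf 1_S\|_2\|D_2\mathbf 1_F\|_2\le1.$$
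By (7), $\phi_a(\lambda h_W)=\lambda\gamma_a$ for every real $\lambda$. This gives $\|\phi_a\|\ge\gamma_a$.

For the cost, apply Lemma D.1 with $r=1$, $g_1=h_W$ and $\lambda=3\varepsilon/\gamma_a$. The event is that the estimate is at most $\varepsilon$. If $\phi$ is linear, take instead a utility $g_1$ of norm one with $\phi_a(g_1)=\|\phi_a\|$, and $\lambda=3\varepsilon/\|\phi_a\|$.

**(b)** Write $\gamma=\gamma_a$. One retraining is needed to distinguish $h_W$ from $-h_W$, so assume $\gamma\ge10$. Put $t=\lfloor\gamma^2/4\rfloor\ge0.24\gamma^2$.

Write $\phi_a(h)=\sum_R\mu_Rh(R)$, where $R$ ranges over nonempty rectangles, and call $|\mu_R|$ the mass of $R$. By (7), $E_a=\sum_R\mu_R\mathbf 1_R$.

Let $E'$ be the sum of any $t$ or fewer of these terms. Let $\Pi$ be the orthogonal projection onto the column space of $D_1E'D_2$, which has dimension at most $t$. Since $\|C\|_F\le1$ and $\|D_1\mathbf 1_RD_2\|_{\rm tr}\le1$,
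$$\gamma\le\|\Pi C\|_{\rm tr}+\|(I-\Pi)D_1(E_a-E')D_2\|_{\rm tr}\le\sqrt t+\sum_{R\text{ not chosen}}|\mu_R|.$$
So deleting at most $t$ rectangles leaves mass at least $\gamma/2\ge2t/\gamma$.

It follows that there are $t$ disjoint groups of rectangles, each of mass at least $1/\gamma$. If $t$ single rectangles have that mass, use them. Otherwise delete all rectangles of mass at least $1/\gamma$, and greedily form groups of mass in $[1/\gamma,2/\gamma)$ from the rest.

Give each group an independent uniform sign. Let $h(R)$ be the sign of its group times $\operatorname{sign}\mu_R$, and let $h$ vanish outside the groups. After at most $t/2$ noiseless retrainings, $u\ge t/2$ of the signs are still independent and uniform.

By Erdős (1945), a signed sum of $u$ numbers, each at least $1/\gamma$, lies in a given half-open interval of length $2/\gamma$ with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$. At most $\varepsilon\gamma+1$ such intervals cover a closed interval of length $2\varepsilon$. The estimator therefore succeeds with probability at most
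$$\frac{\varepsilon\gamma+1}{\sqrt{t/2}}\le\frac{0.2}{\sqrt{0.12}}<0.6<1-\delta.$$
Hence more than $t/2\ge\gamma^2/100$ retrainings are needed.

**(c)** Take a Sylvester–Hadamard matrix of order $m=2^d$ and delete its constant row. This leaves $n=m-1$ orthogonal balanced rows $H_1,\dots,H_n$. In each row, give the positive entries to one owner and the negative entries to another. There are $k=2n$ owners, and each holds a rectangle.

Let $g_t(S,F)=\mathbf 1\{t\in S\}\langle H_t,\mathbf 1_F\rangle/m$. By Bessel's inequality, $\sum_tg_t(S,F)^2\le|F|/m\le1$. By (7), the owner of the positive entries of row $t$ receives $\lambda/2$ under $\lambda g_t$, and nothing under $0$. Apply Lemma D.1 with $r=n$ and $\lambda=6\varepsilon$. ∎

## E Proof of Theorem 4.2

**(a)** Consider the positive semidefinite matrices with unit diagonal and off-diagonal block $E_a/\gamma_a$. One exists: take the Gram matrix of a factorization by vectors of length at most one, and raise its diagonal. Choose the one of least Frobenius norm, and let $(X,Y)$ be a centered Gaussian vector with that covariance. Put $S=\{i:X_i>0\}$ and $F=\{j:Y_j>0\}$, and define
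$$\phi_a(h)=\frac{\pi}{\arcsin(1/\gamma_a)}\,\mathbb E\big[h(S,F)-h(S,M\setminus F)\big].$$
This valuation is linear and symmetric. The prefactor is at most $\pi\gamma_a$, which gives the sensitivity bound. Hoeffding's inequality gives the cost.

It remains to check Axiom 2. In terms of dividends,
$$M_h^{ij}(S',F')=\sum_{A\subseteq S',\,B\subseteq F'}d(A\cup i,B\cup j).$$
Suppose this is a constant $c_{ij}$. By Möbius inversion, $d(\{i\},\{j\})=c_{ij}$, and every larger rectangle containing $(i,j)$ has dividend zero. So it suffices to evaluate $\phi_a(h_{A,B})$ in two cases.

- If $A\times B$ misses $E_a$, then $X_A$ and $Y_B$ are independent. Since $Y_B$ and $-Y_B$ have the same law, $\phi_a(h_{A,B})=0$.
- If $A\times B$ is a single cell $(i,j)\in E_a$, Sheppard's formula gives $\Pr[X_i>0,\ \pm Y_j>0]=\frac14\pm\frac1{2\pi}\arcsin(1/\gamma_a)$. Hence $\phi_a(h_{A,B})=1$.

**(b)** Let $N=\{1,\dots,n\}$ and $M=\{1,2\}^n$. Owner $b\in\{1,2\}$ holds the cells $(i,z)$ with $z_i=b$.

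For $F\subseteq M$, let $s_i(F)$ be one if every word in $\{1,2\}^i$ is a prefix of some member of $F$, and zero otherwise. In particular, $s_0(F)=1$ exactly when $F\ne\emptyset$. Define
$$h_b(S,F)=\sum_{i\in S}s_{i-1}(\{z\in F:z_i=b\}).$$
Under $h_b$, every cell outside $E_b$ has counterfactual zero. Axiom 2 gives $\phi_1(h_2)=\phi_2(h_1)=0$. Axiom 4 then gives $\phi_1(h_1)=h_1(N,M)=n$.

For either $b$, the $i$-th summand lies between $s_i(F)$ and $s_{i-1}(F)$. Thus
$$|h_1(S,F)-h_2(S,F)|\le\sum_{i=1}^n\big(s_{i-1}(F)-s_i(F)\big)\le1.$$
Hence $\|\phi_1\|\ge n$. Since $\gamma_1\le\sqrt n$ and $\log_2m=n$, the claim follows.

**(c) Step 1: the layout.** Let $q=2^d$, and split the field $\mathbb F_q$ into equal halves $I$ and $I'$. Put $N=I\times\mathbb F_q$ and $M=I'\times\mathbb F_q$. The owners are the $k=q^2$ nonvertical lines $\ell$ of $\mathbb F_q^2$, with $E_\ell=(\ell\cap N)\times(\ell\cap M)$. A point of $N$ and a point of $M$ lie on exactly one such line, so this is a layout.

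Put $\bar x(S)=|S|/|N|$ and $\xi_\ell(S)=2|S\cap\ell|/q-\bar x(S)$. Define $\bar y(F)$ and $\eta_\ell(F)$ likewise. The heights of a random line above two distinct abscissas are independent and uniform. Hence, for all $S$ and $F$,
$$\sum_\ell\xi_\ell(S)^2\le\frac q2,\qquad\sum_\ell\eta_\ell(F)^2\le\frac q2,\qquad\sum_\ell\xi_\ell(S)\eta_\ell(F)=0.\tag{8}$$

**Step 2: the utility.** Let $[z]$ denote $z$ clipped to the interval $[-q^{-1/4},q^{-1/4}]$, and define
$$h=q^2\bar x\bar y+\sum_\ell[\xi_\ell][\eta_\ell].$$
Then $h\in G$ and $h(N,M)=k$.

Fix an owner $e$. For a function $g$ of $S$, write $\Delta g=g(S)-g(S\setminus e)$, and likewise for functions of $F$. Let
$$h_e(S,F)=h(S,F)-h(S\setminus e,F)-h(S,F\setminus e)+h(S\setminus e,F\setminus e).$$
Each of the three terms of $h-h_e$ ignores either the rows or the columns on $e$. By Axioms 1 and 2, $\phi_e(h)=\phi_e(h_e)$.

**Step 3: $h_e$ is small.** The last identity in (8) gives $\sum_\ell\Delta\xi_\ell\Delta\eta_\ell=0$. Therefore
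$$h_e=\big(q^2\Delta\bar x\Delta\bar y-\Delta\xi_e\Delta\eta_e\big)+\Delta[\xi_e]\Delta[\eta_e]+\sum_{\ell\ne e}\big(\Delta[\xi_\ell]\Delta[\eta_\ell]-\Delta\xi_\ell\Delta\eta_\ell\big).$$
We bound the absolute values of the three parts.

- We have $\Delta\xi_e=(q-1)\Delta\bar x$ and $0\le\Delta\bar x\le1/q$, and the same for columns. So the first part is at most $2/q$.
- By clipping, the second part is at most $4q^{-1/2}$.
- A line $\ell\ne e$ meets $e$ at most once, so $|\Delta\xi_\ell|,|\Delta\eta_\ell|\le2/q$. Clipping is monotone and 1-Lipschitz, so each summand is at most $4/q^2$. It vanishes unless clipping changes one of $\xi_\ell(S)$, $\xi_\ell(S\setminus e)$, $\eta_\ell(F)$, $\eta_\ell(F\setminus e)$. By (8), this happens for at most $2q^{3/2}$ lines. So the third part is at most $8q^{-1/2}$.

Thus $\|h_e\|\le14q^{-1/2}$ for every owner $e$. Axiom 4 now gives
$$k=\sum_e\phi_e(h_e)\le14\,q^{-1/2}\sum_e\|\phi_e\|.$$
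Since $q^{1/2}=k^{1/4}$, this is the claimed bound. ∎
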